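# Merging Two Classes in the Layer-Peeled Model: A Short Proof of Minority Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, He, Long, and Su proved that, in the Layer-Peeled Model with the cross-entropy loss, the classifiers of the minority classes approach one another as the imbalance ratio tends to infinity. We give a short, elementary proof of this theorem. We replace two minority classes by their midpoint and spend the norm this saves on a majority class. The cost is proportional to the minority size and the gain to the majority size, so at a minimizer there can be nothing left to merge. The proof uses no convex relaxation, Lagrange multipliers, or limiting program, and it computes no minimizer. It also gives more than the original statement: the minority classifiers are *exactly* equal beyond an explicit finite imbalance ratio. A variant covers arbitrary class sizes.

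**Significance.** Minority Collapse is the loss of all distinction between rare classes at the optimum of a training problem. Earlier proofs detect it by working out the geometry of the optimum. This paper explains it directly: the norm needed to keep two rare classes apart lowers the loss more when it is spent on a frequent class.

## 1. Introduction

Deep networks trained for a long time develop rigid geometric patterns in their last layer [2]. To study these patterns, Fang, He, Long, and Su [1] treated the last-layer features as free variables and obtained the *Layer-Peeled Model*

$$
\begin{aligned}
\min_{W,H}\quad&\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\mathcal L(Wh_{k,i},y_k)\\
\text{s.t.}\quad&\frac1K\sum_{k=1}^K\|w_k\|^2\le E_W,\qquad
\frac1K\sum_{k=1}^K\frac1{n_k}\sum_{i=1}^{n_k}\|h_{k,i}\|^2\le E_H .
\end{aligned}\tag{1}
$$

Here class $k$ has $n_k$ examples with label $y_k$ and features $h_{k,i}\in\mathbb R^p$, and $N=n_1+\dots+n_K$. The rows of $W=[w_1,\dots,w_K]^\top\in\mathbb R^{K\times p}$ are the classifiers. The budgets $E_W,E_H>0$ are fixed, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Throughout, $\mathcal L$ is the cross-entropy loss

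$$
\mathcal L(z,y_k)=\phi(z)-z(k),\qquad \phi(z)=\log\sum_{j=1}^K e^{z(j)} .
$$

The function $\phi$ is convex, and hence so is $\mathcal L(\cdot,y_k)$.

The title result of [1] concerns datasets with two class sizes. The first $K_A\ge1$ classes have $n_A$ examples each, the other $K_B=K-K_A$ have $n_B<n_A$ each, and $R=n_A/n_B$ is the imbalance ratio.

> **Minority Collapse** ([1, Theorem 5]). Let $p\ge K$ and fix $K_A,K_B$. As $R\to\infty$, any global minimizers of (1) satisfy $w_a^\star-w_b^\star\to0$ for all $K_A<a<b\le K$.

This is the theorem we reprove. The balanced case of [1] already follows quickly from the Jensen and Cauchy–Schwarz inequalities, and we do not revisit it.

### A. Two Findings

**Two Class Sizes.** The authors of [1] asked whether the limit above is attained at a finite ratio. Our proof shows that it is, at no extra cost.

**Finding 1.** *If $p\ge K-1$ and $R>1+\exp(2K\sqrt{E_WE_H})$, then all minority classifiers coincide at every global minimizer of (1).*

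This is Theorem 1 in Section 3. Its complete proof is SI Appendix A.

**Arbitrary Class Sizes.** They also asked for an extension to general imbalanced datasets. Our argument involves only three classes at a time, so the sizes of the others play no role.

**Finding 2.** *If $p\ge K-1$, the classifiers of any two classes approach each other as both classes become small relative to the largest class.*

Theorem 2 gives the rate.

### B. Related Work

The proof in [1] first solves the limiting program in which the minority examples carry no weight. It derives a lower bound with three free constants and tunes them separately in three parameter regimes, in one of them through a root of a nonlinear equation. It then constructs matching minimizers and concludes by contradiction along a subsequence.

The closest later work is by Hong and Ling [3], who found the sharp finite threshold for a *penalized* counterpart of (1). They pass to a nuclear-norm program, show that its minimizer is unique and has a block structure, and analyze the blocks regime by regime. Their penalty weights the features differently from (1), and their threshold involves the penalty coefficients rather than the budgets. Proposition 1 below recovers the sufficiency of their threshold, without biases, from our merging step alone.

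Finite thresholds are also known for nonnegative features [4], the squared loss [5], and contrastive losses [7]. Thrampoulidis et al. [6] showed that sufficiently weak regularization prevents the collapse. Li et al. [8] treated unit-norm models in which some classes are empty.

Several of our ingredients are borrowed:

- Passing to class means by Jensen's inequality appears in [1].
- Trading a product of norms for a sum of squares is standard in matrix factorization [9].
- Symmetry between classes of equal size underlies the structure theorems of [3, 7].
- Improving a rank-deficient factorization along an unused direction is familiar from [9, 10]. Zhu et al. [11] used it to find negative curvature in the penalized model.

Our contribution is to merge two classes in both factors at once, and to note that the merge supplies both the unused direction and the norm to spend on it. We have not seen this argument elsewhere. No result from the works above is used in our proofs.

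## 2. Reduction

In this section, we replace (1) by a problem with one feature per class and a single constraint. Define

$$
S=K\sqrt{E_WE_H},\qquad \rho=1+e^{2S},\qquad c=(E_H/E_W)^{1/4}.
$$

For $W\in\mathbb R^{K\times p}$ and $H=[h_1,\dots,h_K]\in\mathbb R^{p\times K}$, let

$$
F(W,H)=\sum_{k=1}^K n_k\,\mathcal L(Wh_k,y_k),\qquad
\mathcal B=\{(W,H):\|W\|^2+\|H\|^2\le 2S\}.
$$

For a minimizer of (1), we write $h_k^\star=\frac1{n_k}\sum_i h_{k,i}^\star$ for its class means.

**Lemma 1.** *Given any global minimizer of (1), put $W=cW^\star$ and $H=c^{-1}[h_1^\star,\dots,h_K^\star]$. Then $\|W\|^2\le S$ and $\|H\|^2\le S$, and $(W,H)$ minimizes $F$ over $\mathcal B$.*

The lemma holds because the logits are unchanged when $W$ is multiplied, and $H$ divided, by the same number. All proofs are in the SI Appendix.

## 3. Merging Classes for Proving Minority Collapse

### A. Technique: Merge and Reinvest

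To *merge* two distinct classes $a$ and $b$, replace both $w_a,w_b$ by $\bar w=(w_a+w_b)/2$, and both $h_a,h_b$ by $\bar h=(h_a+h_b)/2$. This lowers $\|W\|^2$ by $\frac12\|w_a-w_b\|^2$ and $\|H\|^2$ by $\frac12\|h_a-h_b\|^2$. The total saving is therefore $2\delta$, where

$$
\delta=\tfrac14\left(\|w_a-w_b\|^2+\|h_a-h_b\|^2\right).\tag{2}
$$

The next lemma bounds the cost of merging.

**Lemma 2.** *If $n_a=n_b$, merging $a$ and $b$ increases $F$ by at most $\frac{n_b}{2}\|w_a-w_b\|\,\|h_a-h_b\|\le n_b\delta$.*

After a merge, two classifiers are equal, which leaves a direction of $\mathbb R^p$ unused. Spending the saved norm there raises the correct logit of class 1 and changes no other logit.

**Lemma 3.** *Let $p\ge K-1$ and $\delta\ge0$. Suppose that $W$ has two equal rows and $\|W\|^2+\|H\|^2\le2S-2\delta$. Then some point of $\mathcal B$ has objective value at most $F(W,H)-n_1\delta/\rho$.*

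### B. Minority Collapse

Comparing the cost in Lemma 2 with the gain in Lemma 3 gives the main result.

**Theorem 1.** *Assume $p\ge K-1$ and $R>\rho$. Then every global minimizer of (1) satisfies*

$$
w_a^\star=w_b^\star\quad\text{and}\quad h_a^\star=h_b^\star\qquad\text{for all }K_A<a<b\le K.
$$

**Remark.** The number $\rho$ depends only on $K$, $E_W$, and $E_H$. Along any sequence of datasets with $R\to\infty$, and for any choice of minimizers, $w_a^\star-w_b^\star$ is therefore eventually zero. Theorem 1 thus contains [1, Theorem 5] in full, under a slightly weaker assumption on $p$.

Intuitively, the budgets keep all logits bounded, so a majority class is never classified with full confidence. Each unit of norm is then worth at least a fixed multiple of $n_A$ to that class. Used to separate two minority classes, the same unit is worth at most a fixed multiple of $n_B$.

### C. Extensions to Other Settings

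**Arbitrary Class Sizes.** When the two merged classes differ in size, only the surplus examples of the larger one need a separate estimate.

**Theorem 2.** *Assume $p\ge K-1$ and let the class sizes be arbitrary, with $n_1$ the largest. If $n_a\ge n_b$ and $n_1>\rho n_b$, then every global minimizer of (1) satisfies*

$$
\|w_a^\star-w_b^\star\|\le4\rho\sqrt{2KE_W}\;\frac{n_a-n_b}{n_1-\rho n_b}.
$$

In particular, the distance is $O(n_a/n_1)$ as $n_a/n_1\to0$, and it vanishes when $n_a=n_b$.

**Weight Decay.** For $\lambda_W,\lambda_H>0$, consider the bias-free penalized model

$$
\min_{W,H}\ \frac1N\sum_{k,i}\mathcal L(Wh_{k,i},y_k)+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\sum_{k,i}\|h_{k,i}\|^2.\tag{3}
$$

Here saved norm lowers the objective directly, so Lemma 3 is not needed.

**Proposition 1.** *Let $p\ge1$. If $n_a=n_b<N^2\lambda_W\lambda_H$, then every global minimizer of (3) satisfies $w_a^\star=w_b^\star$ and $h_a^\star=h_b^\star$.*

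The condition is the sharp threshold found by Hong and Ling [3, Theorem 3.2] for two class sizes and $p\ge K$. We reprove only its sufficiency.

## 4. How Early Can Minority Collapse Occur?

The threshold in Theorem 1 grows exponentially with $S$. For fixed $K$, this cannot be avoided.

**Proposition 2.** *Assume $p\ge K-1$. If two minority classifiers coincide at some global minimizer of (1), then*

$$
R\ge\frac{2\log2}{K(K-1)}\,e^{S/(K-1)}.
$$

Hence, for fixed $K$ and large $S$, the logarithm of the critical ratio is of order $S$. The constants in our two exponents do not match, and we do not claim that $\rho$ is the exact transition point.

## 5. Discussion

We have derived Minority Collapse by comparing a minimizer with one explicit competitor. The comparison uses the convexity and label symmetry of $\phi$, together with the fact that raising a correct logit lowers the loss at a rate bounded below on bounded sets.

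Two questions remain. The first is to locate the exact transition point of (1) in terms of $E_W$ and $E_H$. The second is to treat (1) when $p<K-1$, where a merge need not free a direction. Like the theorem they simplify, our results concern global minimizers of the surrogate model, not the dynamics of training a network.

## SI Appendix

### A. Proofs of Theorem 1 and Lemmas 1–3

**Proof of Theorem 1.** Take $(W,H)$ from Lemma 1 and two minority classes $a\ne b$, and define $\delta$ by (2). Merge $a$ and $b$, then apply Lemma 3. By Lemma 2, the resulting point of $\mathcal B$ has value at most

$$
F(W,H)+\left(n_B-\frac{n_A}{\rho}\right)\delta .
$$

Since $n_A>\rho n_B$ and $(W,H)$ minimizes $F$ over $\mathcal B$, we must have $\delta=0$. ∎

**Proof of Lemma 1.** Let $V$ be $N$ times the optimal value of (1). Jensen's inequality within each class gives $\sum_k\|h_k^\star\|^2\le KE_H$ and $F(W,H)\le V$. The norm bounds follow from $c^2KE_W=c^{-2}KE_H=S$.

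Conversely, any $(W',H')\in\mathcal B$ has $\|W'\|\,\|H'\|\le S$. If $W'\neq0$, rescale it to $(tW',H'/t)$ with $\|tW'\|^2=KE_W$, so that $\|H'/t\|^2\le KE_H$. If $W'=0$, replace $H'$ by $0$. In both cases the logits are unchanged, and giving each example the feature of its class produces a feasible point of (1). Hence $F(W',H')\ge V$. ∎

**Proof of Lemma 2.** Write

$$
F(W,H)=\sum_k n_k\,\phi(Wh_k)-\sum_k n_k\,w_k\cdot h_k,
$$

and let $W'$ be the merged classifier matrix. For every vector $h$, we have $2e^{\bar w\cdot h}\le e^{w_a\cdot h}+e^{w_b\cdot h}$, and so $\phi(W'h)\le\phi(Wh)$. By convexity, also $2\phi(W'\bar h)\le\phi(W'h_a)+\phi(W'h_b)$. As $n_a=n_b$, the first sum does not increase. The second sum decreases by

$$
n_b\left(w_a\cdot h_a+w_b\cdot h_b-2\bar w\cdot\bar h\right)=\frac{n_b}2\,(w_a-w_b)\cdot(h_a-h_b),
$$

which is at most $\frac{n_b}2\|w_a-w_b\|\,\|h_a-h_b\|\le n_b\delta$. ∎

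**Proof of Lemma 3.** The classifiers take at most $K-1$ distinct values, so they lie in an affine subspace of dimension at most $K-2<p$. Choose a unit vector $u$ such that $w_j\cdot u$ is the same for all $j$, and project all classifiers and features onto $u^\perp$. No norm increases. The logit $w_j\cdot h_k$ drops by $(w_j\cdot u)(h_k\cdot u)$, which does not depend on $j$, so $F$ is unchanged.

Now add $\sqrt\delta\,u$ to both $w_1$ and $h_1$. The total squared norm grows by $2\delta$, so the new point lies in $\mathcal B$. The logit $w_1\cdot h_1$ grows by $\delta$, and all other logits stay the same.

Let $z$ be the new logit vector of class 1, and put $q=\sum_{j\ne1}e^{z(j)-z(1)}$. On $\mathcal B$, every logit has absolute value at most $\|W\|\,\|H\|\le S$, so $q\ge e^{-2S}$. By the convexity of $t\mapsto\log(1+qe^t)$, the loss of class 1 has fallen by

$$
\log(1+qe^\delta)-\log(1+q)\ \ge\ \frac{q}{1+q}\,\delta\ \ge\ \frac\delta\rho .
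$$

This loss has weight $n_1$ in $F$. ∎

### B. Proofs of Theorem 2 and Propositions 1 and 2

**Proof of Theorem 2.** We may assume $a\ne b$. Take $(W,H)$ from Lemma 1, and let $(W',H')$ be the result of merging $a$ and $b$. Split

$$
F=F_0+(n_a-n_b)\,\mathcal L(Wh_a,y_a),
$$

where $F_0$ gives both classes the weight $n_b$. By Lemma 2, merging increases $F_0$ by at most $n_b\delta$. Since $\|W\|,\|H'\|\le\sqrt S$, each logit of class $a$ moves by at most

$$
\|w_j'-w_j\|\,\|h_a'\|+\|w_j\|\,\|h_a'-h_a\|
\le\frac{\sqrt S}2\left(\|w_a-w_b\|+\|h_a-h_b\|\right)\le\sqrt{2S\delta}.
$$

The loss of class $a$ therefore moves by at most $2\sqrt{2S\delta}$. Lemma 3 and the minimality of $(W,H)$ give

$$
\left(\frac{n_1}\rho-n_b\right)\delta\le2(n_a-n_b)\sqrt{2S\delta},
\qquad\text{so}\qquad
\sqrt\delta\le2\rho\sqrt{2S}\;\frac{n_a-n_b}{n_1-\rho n_b}.
$$

To finish, use $\|w_a^\star-w_b^\star\|\le2\sqrt\delta/c$ and $\sqrt S/c=\sqrt{KE_W}$. ∎

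**Proof of Proposition 1.** By convexity, replacing the features of a minimizer by their class means yields another minimizer. Put $s=\|w_a^\star-w_b^\star\|$ and $t=\|h_a^\star-h_b^\star\|$. By Lemma 2, merging $a$ and $b$ changes the objective of (3) by at most

$$
\frac{n_b}{2N}\,st-\frac{\lambda_W}4s^2-\frac{\lambda_Hn_b}4t^2 .
$$

This quadratic form is negative definite when $n_b<N^2\lambda_W\lambda_H$. Minimality forces $s=t=0$. ∎

**Proof of Proposition 2.** Suppose $w_a^\star=w_b^\star$ for two distinct minority classes. Each example in these classes receives probability at most $1/2$ for its own label. The optimal total loss is therefore at least $2n_B\log2$.

Since $p\ge K-1$, there are unit vectors $m_1,\dots,m_K\in\mathbb R^p$ with pairwise inner products $-1/(K-1)$, namely the vertices of a regular simplex. The point $w_k=\sqrt{E_W}\,m_k$, $h_{k,i}=\sqrt{E_H}\,m_k$ is feasible for (1), and its total loss is

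$$
N\log\left(1+(K-1)e^{-S/(K-1)}\right)\le Kn_A(K-1)\,e^{-S/(K-1)}.
$$

Comparing the two bounds proves the claim. ∎
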